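# Debiased Neural Operators without Overlap: One Sensor Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased neural operators (Hess et al., 2026) give valid inference on scalar summaries of PDE solutions, provided that measurements can fall anywhere in the domain. This overlap condition fails when sensors are fixed in place. We show that it can be dropped, even with a single sensor and an unknown governing equation. The structure we use is that two random input fields enter as $\mathcal T(u)+au=b$, where $\mathcal T$ is an unknown, possibly nonlinear and nonlocal operator. Under regularity conditions, we prove three results. (1) The sensor identifies the entire solution operator, and a surrogate's error $\varepsilon$ at the sensor controls its error everywhere, with sharp exponents. (2) A new one-step estimator removes plug-in bias by weighting inputs instead of locations. (3) The minimax risk for population functionals is $n^{-1/2}+\varepsilon^{2\sigma/(\sigma+r)+o(1)}$, where $\sigma$ and $r$ measure the smoothness of solutions and inputs. Hence, the familiar $n^{-1/4}$ threshold for root-$n$ inference becomes $n^{-(\sigma+r)/(4\sigma)}$.

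## 1 Introduction

Neural operators learn the map from the inputs of a physical system to its solution field (Kovachki et al., 2023). Often, the quantity of interest is a scalar functional of that field, such as total energy or time above a threshold. Hess et al. (2026) showed that evaluating such a functional on a learned operator causes first-order bias. Their estimator, DOPE, removes this bias with weighted residuals at randomly placed measurements.

DOPE requires *design overlap*: every region of the domain must have a chance of being measured. Hess et al. point out that identification otherwise needs structural assumptions. We ask **how little structure is enough, and what accuracy is then possible.**

**Examples:** ① In medicine, blood may be drawn only at the end of a dosing interval, while the target is exposure over the whole interval. ② In hydrology, pressure may be read at one well, while the target concerns the whole aquifer.

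*Why a fixed sensor is problematic:* A surrogate can fit the sensor perfectly and still be wrong everywhere else. Extrapolating with the governing equation is not an option when that equation is unknown.

Our solution rests on an invariance. If $u$ solves $\mathcal T(u)+au=b$, then it also solves the equation with inputs $(a+\varphi,\,b+\varphi u)$, whatever $\mathcal T$ is. Now replace $u$ in this perturbation by a prediction $\hat u$. If the prediction is right, the sensor does not react. If it is wrong, the sensor reacts to the error on the support of $\varphi$, however far away that is. Random inputs already contain these perturbations, so no extra experiments are needed. We call the resulting estimator SOLO (*single-sensor orthogonal learning of operators*).

**Contributions.**

① We prove that one sensor identifies the solution operator, and that the field error is bounded by the sensor error. For sufficiently smoothing systems, this bound is almost linear in a weak norm (Theorems 2 and 3).

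② We construct a one-step estimator with second-order bias and asymptotically valid confidence intervals, without any spatial overlap (Theorem 4).

③ We determine the minimax rate as a function of the black-box accuracy at the sensor (Theorem 5).

## 2 Related Work

• **Debiased estimation:** DOPE builds on Riesz representers (Chernozhukov et al., 2022). Balakrishnan et al. (2023) introduced the black-box minimax framework that we use, and Jin & Syrgkanis (2025) extended it to general functionals. Our lower bound uses the random-sign device that is standard there. Root-$n$ inference for PDE inverse problems is available when the form of the equation is known (Nickl, 2020; Atchadé & Mukherjee, 2026). ⇒ *In our setting, the equation is unknown and the spatial Riesz representer does not exist.*

• **Measuring by perturbing:** Perturbing a medium locally to probe an interior field is an old idea (Maier & Slater, 1952). It also underlies hybrid imaging (Ammari et al., 2008; Bal & Schotland, 2010). Our identification formula is an analogue of Roy's identity in demand theory (Roy, 1947). Our weights come from integration by parts, as in average derivative estimation (Stoker, 1986) and Malliavin weights (Fournié et al., 1999). ⇒ *To our knowledge, these works provide neither stability for unknown nonlinear operators nor minimax inference from one sensor.*

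## 3 Problem Formulation

• **PDE setup:** Let $\Omega$ be a bounded Lipschitz domain or a flat torus of dimension $d$. We write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s$, and $H^{-s}$ for its dual under the $L^2$ pairing $\langle\cdot,\cdot\rangle$. Fix
$$t>d/2,\qquad r>t+d/2,\qquad \sigma>t,\qquad \kappa:=\frac{\sigma}{\sigma+r}.$$
An input is $A=(a,b,c)$. The absorption coefficient $a$ lies in an open set $\mathcal O\subset H^t$, and the forcing $b$ lies in $H^t$. The component $c$ collects all other inputs, such as permeability or patient covariates. The field $u=S_0(A)\in H^\sigma$ is the unique solution of
$$\mathcal T_c(u)+a\,u=b. \tag{1}$$
The map $\mathcal T_c$ is unknown, and its domain encodes any boundary or initial conditions. Its dependence on $c$ need only be measurable.

• **One fixed sensor:** We observe $n$ i.i.d. pairs $(A_i,Y_i)$ with
$$Y=m_0(A)+\eta,\qquad m_0(A)=M_c(S_0(A)),\qquad \mathbb E[\eta\mid A]=0.$$
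The scalar readout $M_c$ can be a point value or a local average. It may also be nonlinear and unknown. We call any pair $(S,m)$ of this form a *system*. Its *adjoint state* $G(A)$ is the sensitivity of the reading to the forcing, that is, $D_bm(A)[h]=\langle G(A),h\rangle$.

• **Identifiability:** We replace randomness of the sensor location by randomness of the inputs.

**Assumption 1 (Input design).** *The pair $(a,b)$ is independent of $c$ and has a known law $\chi(a)^2\,\gamma(da,db)$. Under $\gamma$, the two fields are independent Gaussians with means in $H^r$ and a common Cameron–Martin space $H=H^r$, up to equivalence of norms. The cutoff $\chi\ge0$ has support in $\mathcal O$, and each positive power of $\chi$ is bounded and smooth with bounded derivatives.*

Matérn fields are the standard example. One can take $\chi\equiv1$, or keep $a$ positive with a bump $\chi\propto\exp(-1/(\rho^2-\|a-\bar a\|_t^2))$ on a ball. The law of $c$ is unknown.

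Let $W=\exp\{C_0(1+\|a\|_t+\|b\|_t)\}$, and assume $\mathbb E[\eta^4\mid A]\le W$. Fix an integer $p\ge\sigma/(2r)$ if $\sigma\ge r$, and $p\ge2\sigma/(r-\sigma)$ if $\sigma<r$. In the main range $r\le\sigma\le2r$, we can take $p=1$.

**Assumption 2 (Regular system).** *For each $c$, the following hold on $\mathcal O\times H^t$.*

1. *The map $m$ is $C^1$, and $S,G$ are $C^p$ maps into $H^\sigma$. Their values and these derivatives have norm at most $W$.*
2. *The $L^2$-adjoint $R^*$ of $R:=D_bS$ maps $H^t$ to $H^\sigma$ with norm at most $W$.*
3. *The sensor responds to forcing at every location: $\|1/G\|_\infty\le W$.*

The true system is assumed regular throughout.

• **Neural operators:** The surrogate $(\hat S,\hat m)$ is any regular system fitted on separate data, for example by solving (1) with a neural operator $\hat{\mathcal T}$. We treat it as fixed. Its accuracy enters only through the sensor error
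$$\varepsilon:=\|\hat m-m_0\|_{L^2(\mathbb P)}.$$
Theorem 5 also allows completely arbitrary predictors of the sensor.

• **Objective:** We aim to estimate
$$\theta=\mathbb E[g(S_0(A))].$$
We assume that $Dg_u(h)=\langle w_g(u),h\rangle$ for a $C^p$ map $w_g:H^\sigma\to H^\sigma$, and that
$$|g(v)-g(u)-\langle w_g(u),v-u\rangle|\le Q(u,v)\,\|v-u\|_0^2. \tag{2}$$
Here $Q$, $g$, $w_g$ and the derivatives of $w_g$ grow at most polynomially in the $H^\sigma$ norms. This covers $g(u)=\int\psi(u(x))\,dx$ for smooth $\psi$ with polynomially bounded derivatives. Area under the curve, energy and smoothed time above a threshold are of this form.

• **Examples:** We add random absorption and forcing to the two simulation models of Hess et al. In both, $F_c$ is an unknown smooth function with polynomially bounded derivatives and bounded $\partial_uF_c$, uniformly in $c$.

*Pharmacokinetics.* Let $u'+F_c(x,u)+au=b$ on $(0,1)$ with $u(0)=0$, and measure only $u(1)$. Then $G(x)=\exp\{-\int_x^1(\partial_uF_c+a)\}$. Grönwall's inequality gives Assumption 2 with $\sigma=t+1$.

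*Darcy flow with reaction.* On the torus with $d\le3$, let $-\nabla\cdot(K_c\nabla u)+F_c(x,u)+au=b$. Let the unknown $K_c$ be uniformly smooth and elliptic, let $\partial_uF_c\ge0$, and let $\mathcal O$ be a ball of uniformly positive coefficients. The sensor takes a smooth nonnegative average over an arbitrarily small patch. Elliptic regularity gives parts 1 and 2 of Assumption 2 with $\sigma=t+2$. The weak Harnack inequality gives part 3.

Both examples allow $r<\sigma$.

## 4 SOLO: Debiased estimation from one sensor

We first show why the usual correction fails (§4.1). We then derive SOLO (§4.2), state its guarantees (§4.3), and show that its rate is optimal (§4.4). Throughout, $\vartheta>0$ is arbitrarily small. Constants in $\lesssim$ depend only on $\vartheta$, $g$ and the quantities fixed in Section 3.

### 4.1 Why a fixed sensor is problematic

The DOPE weight is the density of $w_g\,dx$ with respect to the law of the measurement location. For a fixed sensor, no such density exists. Equation (1) does not resolve this unless both fields vary.

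**Proposition 1 (One random field is not enough).** *Suppose the readout does not depend on the values of $u$ in a ball $B\Subset\Omega$. Let $h\in C_c^\infty(B)$. If $a$ is deterministic, then $S_0+h$ solves an equation of the form (1) and generates the same data as $S_0$. If $b$ is deterministic, the same holds for $e^hS_0$.*

*Proof.* See Supplement A.2.

### 4.2 Debiased estimation via SOLO

When both fields vary, the invariance from Section 1 determines the solution.

**Theorem 2 (Identification).** *The derivative $D_am_0(A)$ is represented by a function on $\Omega$, and*
$$S_0(A)(x)=-\frac{D_am_0(A)(x)}{D_bm_0(A)(x)}. \tag{3}$$
*Hence, the law of $(A,Y)$ determines $S_0(A)$ almost surely. Moreover, for every $\varphi\in H^t$,*
$$Dm_0[(\varphi,\varphi\hat S)]=\langle G_0\,\varphi,\ \hat S-S_0\rangle,\qquad D\hat m[(\varphi,\varphi\hat S)]=0. \tag{4}$$

*Proof.* See Supplement A.2.

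The leading plug-in bias is $\mathbb E\langle w_g(\hat S),\hat S-S_0\rangle$. By (4), it is approximately an average derivative of the sensor response in the direction
$$V=(\varphi,\varphi\hat S),\qquad \varphi=w_g(\hat S)/\hat G. \tag{5}$$
If $\sigma\ge r$, then $V$ lies in $H\times H$, and integration by parts turns this derivative into a weight. Let $(h_j)$ be an orthonormal basis of $H\times H$, and let $V_j$ be the coordinates of $V$. Let $\xi_j$ be the corresponding standard Gaussian coordinates of $(a,b)$ under $\gamma$. Set
$$\beta(A)=\sum_j\big(\xi_jV_j-DV_j[h_j]\big)-2\,D\log\chi\,[\varphi]. \tag{6}$$
This weight depends only on the surrogate and the input design. Each term can be computed by automatic differentiation.

**Definition (SOLO).** For $\sigma\ge r$, the one-step estimator is
$$\hat\theta=\frac1n\sum_{i=1}^n\Psi_i,\qquad \Psi_i=g(\hat S(A_i))-\beta(A_i)\big(Y_i-\hat m(A_i)\big).$$

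### 4.3 Theoretical properties

Formula (3) differentiates a regression function. With two bounded derivatives, generic interpolation turns an error $\varepsilon$ into a derivative error $\sqrt\varepsilon$. The next theorem shows that this loss does not occur for the field.

**Theorem 3 (The sensor error controls the field error).** *For any two regular systems and every $s$ with $-\min(r,\sigma)\le s<\sigma$,*
$$\big(\mathbb E\|\hat S(A)-S_0(A)\|_s^2\big)^{1/2}\ \lesssim\ \varepsilon^{\frac{\sigma-s}{\sigma+r}-\vartheta}. \tag{7}$$
*In particular, input-specific functionals satisfy*
$$\|g(\hat S)-g(S_0)\|_{L^2(\mathbb P)}\lesssim\varepsilon^{\min(1,2\kappa)-\vartheta}. \tag{8}$$

*Proof.* See Supplement A.4.

For $\sigma\ge r$ and $s=-r$, the bound is $\varepsilon^{1-\vartheta}$. Thus, **the whole field is learned in $H^{-r}$ with the same rate exponent as the single reading.** This holds however the surrogate was trained.

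**Theorem 4 (Second-order remainder).** *Let $\sigma\ge r$. Then*
$$|\mathbb E\hat\theta-\theta|\lesssim\varepsilon^{2\kappa-\vartheta},\qquad \operatorname{Var}(\hat\theta)\lesssim 1/n.$$
*Suppose also that $\varepsilon=O(n^{-\alpha})$ for some $\alpha>1/(4\kappa)$, and that $\operatorname{Var}(\Psi_1)$ is bounded away from zero. Then $\sqrt n(\hat\theta-\theta)/\hat s\to\mathcal N(0,1)$ in distribution, where $\hat s^2$ is the sample variance of the $\Psi_i$.*

*Proof.* See Supplement A.5.

The bias bound is the square of the $L^2$ field error in (7). No separate accuracy condition on $\hat G$ or $\beta$ is needed.

### 4.4 Minimax optimality

For an arbitrary predictor $\tilde m$ of the sensor, let $\mathcal P(\tilde m,\varepsilon)$ contain all models of Section 3 with $\|m_0-\tilde m\|_{L^2(\mathbb P)}\le\varepsilon$. Define
$$\mathfrak R(n,\varepsilon)=\sup_{\tilde m}\ \inf_{\tilde\theta}\ \sup_{\mathcal P(\tilde m,\varepsilon)}\mathbb E|\tilde\theta-\theta|,\qquad 0<\varepsilon\le1.$$

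The lower bound needs the following nondegeneracy condition.

**Condition (N).** We have $g(u)=\int\psi(u)$ as in Section 3. There is a system $(S_*,m_*)$ with linear $\mathcal T_*$ and $M_*$, not depending on $c$, that is regular with $\max(\sigma,r)$ in place of $\sigma$. On some ball $B\Subset\Omega$, the readout $M_*$ annihilates $C_c^\infty(B)$ and $\mathbb E\,\psi''(S_*(A)(x))\neq0$.

For example, (N) holds for the energy $\int u^2$ in both examples with $r\le\sigma$, by taking $F_c=0$.

**Theorem 5 (Minimax rate from one sensor).**

*(a) For every $\sigma>t$,*
$$\mathfrak R(n,\varepsilon)\lesssim n^{-1/2}+\varepsilon^{\frac{2\sigma}{\sigma+r}-\vartheta}.$$
*After projecting $\tilde m$ onto the regular systems, this is attained by SOLO if $\sigma\ge r$, and by the plug-in estimator if $\sigma<r$.*

*(b) Under (N), and for $C_0$ large enough,*
$$\mathfrak R(n,\varepsilon)\gtrsim n^{-1/2}+\varepsilon^{\frac{2\sigma}{\sigma+r}}.$$
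*Moreover, the exponent $(\sigma-s)/(\sigma+r)$ in (7) cannot be increased for any $s$.*

*Proof.* See Supplement A.6.

With $\varepsilon=n^{-\alpha}$, root-$n$ estimation is therefore possible if $\alpha>(\sigma+r)/(4\sigma)$ and impossible if $\alpha<(\sigma+r)/(4\sigma)$. The threshold is below $1/2$ exactly when $\sigma>r$. In that case, a surrogate with a nonparametric rate suffices.

• **Limitations:** Both input fields must vary, and the weight (6) needs their law. The adjoint state must not vanish, which is natural under a maximum principle but can fail for waves. Our upper and lower bounds agree in exponent, not up to constants. We make no claim about the cost of training or projection, and we report no experiments.

• **Conclusion:** Randomizing the inputs can replace randomizing the sensors. One fixed reading per input then identifies an unknown solution operator and supports debiased inference at the minimax rate exponent.

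## Supplement A: Proofs

### A.1 Conventions and standard tools

We prove the stability and bias bounds at a fixed value of $c$. The constants are uniform in $c$, and the conditional sensor error appears with powers at most $2$. Jensen's inequality therefore gives the stated bounds.

We write $\mathbb E$ for expectation under $\mathbb P$ and $\mathbb E_\gamma$ for expectation under $\gamma$. Products with a positive power of $\chi$ are extended by zero outside $\mathcal O$. Put
$$e=\hat S-S_0,\qquad \Delta=\hat m-m_0,\qquad Lh=(h,h\hat S).$$

The letter $Z$ denotes a nonnegative random variable, possibly changing between occurrences, all of whose moments are bounded by constants. Powers of $W$ are of this type by Fernique's theorem. So is $\|D\chi\|/\chi$, since its $q$-th moment is $(q/2)^q\,\mathbb E_\gamma\|D\chi^{2/q}\|^q$. If $X\ge0$ is also of this type, Hölder's inequality gives
$$\mathbb E[ZX^2]\le(\mathbb EX^2)^{1-\vartheta}\big(\mathbb E[Z^{1/\vartheta}X^2]\big)^{\vartheta}\lesssim(\mathbb EX^2)^{1-\vartheta}. \tag{9}$$
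Since $\varepsilon\lesssim1$, we may let $\vartheta$ change between lines.

**Sobolev spaces.** For $s>d/2$, the space $H^s$ is an algebra, so $\|fh\|_{\pm s}\lesssim\|f\|_s\|h\|_{\pm s}$. The norm $\|1/f\|_s$ is bounded by a polynomial in $\|f\|_s$ and $\|1/f\|_\infty$. For $|s|\le\max(r,\sigma)$, we have $\|f\|_s^2\asymp\sum_i\lambda_i^{2s}\langle f,f_i\rangle^2$ for one orthonormal basis $(f_i)$ of $L^2$ and some $\lambda_i\ge1$. Finally, the embedding $H\subset H^t$ is Hilbert–Schmidt (HS), because $r-t>d/2$.

**Gaussian calculus** (Bogachev, 1998, Ch. 5; Nualart, 2006, Props. 1.2.2, 1.3.1, 1.5.4). Consider a Hilbert-valued $C^k$ map on $H^t\times H^t$ whose value and derivatives are $\lesssim W^C$. It lies in the Gaussian Sobolev space $\mathbb D^{k,q}$ for every $q<\infty$. Its Malliavin derivatives are the restrictions of its Fréchet derivatives to $H\times H$, and their HS norms are $\lesssim W^C$.

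For $U\in\mathbb D^{1,2}(H\times H)$, the divergence $\delta(U)=\sum_j(\xi_jU_j-DU_j[h_j])$ converges in $L^2(\gamma)$. For $F\in\mathbb D^{1,2}$,
$$\mathbb E_\gamma[F\delta(U)]=\mathbb E_\gamma DF[U],\qquad \mathbb E_\gamma\delta(U)^2=\mathbb E_\gamma\|U\|^2+\mathbb E_\gamma\operatorname{tr}(DU\circ DU). \tag{10}$$
By Meyer's inequality, $\delta:\mathbb D^{1,4}\to L^4(\gamma)$ is bounded.

**Two-parameter interpolation.** For a function-valued $X$ with Wiener chaos components $X_j$, put
$$[X]_{\alpha,s}^2=\sum_{j\ge0}(1+j)^\alpha\,\mathbb E_\gamma\|X_j\|_s^2.$$
The derivative lowers the chaos degree by one, and $\mathbb E_\gamma\|DF_j\|^2=j\,\mathbb E_\gamma F_j^2$. Hence,
$$[DF]_{-1,-r}\lesssim\|F\|_{L^2(\gamma)},\qquad [X]_{p,\sigma}\lesssim\|X\|_{\mathbb D^{p,2}(H^\sigma)}. \tag{11}$$
For $\lambda\in[0,1]$, Hölder's inequality in the chaos and spatial indices gives
$$[X]_{\lambda\alpha+(1-\lambda)\alpha',\ \lambda s+(1-\lambda)s'}\lesssim[X]_{\alpha,s}^{\lambda}\,[X]_{\alpha',s'}^{1-\lambda}. \tag{12}$$

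### A.2 Identification

*Proof of Proposition 1.* If $a\equiv a_0$, set $\tilde{\mathcal T}(v)=\mathcal T(v-h)-a_0h$. Then $v=u+h$ solves $\tilde{\mathcal T}(v)+a_0v=b$ exactly when $u$ solves (1).

If $b\equiv b_0$, set $\tilde{\mathcal T}(v)=e^h\{\mathcal T(e^{-h}v)-b_0\}+b_0$. For $v=e^hu$, we get
$$\tilde{\mathcal T}(v)+av-b_0=e^h\{\mathcal T(u)+au-b_0\}.$$
In both cases $v=u$ outside $B$, so the readings agree. ∎

*Proof of Theorem 2.* For any system, uniqueness in (1) gives
$$S\big(a+\tau\varphi,\ b+\tau\varphi S(a,b)\big)=S(a,b)$$
for small $\tau$. The same invariance holds for $m=M\circ S$. Differentiating at $\tau=0$ yields
$$D_aS[\varphi]=-R(\varphi S),\qquad D_am[\varphi]=-\langle GS,\varphi\rangle.$$
This proves (3). Applied to both systems, with $R_0=D_bS_0$, it also gives
$$D\hat S[Lh]=0,\quad D\hat m[Lh]=0,\quad De[Lh]=-R_0(he),\quad Dm_0[Lh]=\langle G_0e,h\rangle, \tag{13}$$
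which contains (4).

Finally, $\gamma$ has full support and $m_0$ is continuous. Thus, $\mathbb E[Y\mid A]$ determines $m_0$, and hence its derivatives, on the open set $\{\chi>0\}$. ∎

### A.3 The debiasing weight

The key point is that the variance of the weight depends only on derivatives of $\varphi$ in the directions $Lh$. These are the directions that leave $\hat S$ unchanged.

**Lemma 6.** *Let $\sigma\ge r$. Let $\varphi$ be any $H$-valued $C^1$ map whose value and derivative are $\lesssim W^C$. Define $\beta$ by (6) with $V=L\varphi$. Then:*

*(i) $\mathbb E[\beta F]=\mathbb E\,DF[L\varphi]$ for every real $C^1$ map $F$ with such bounds;*

*(ii) $\mathbb E\beta^2\lesssim\mathbb E\big[Z\|\varphi\|_r^2+\|D\varphi\circ L\|_{\rm HS}^2\big]$;*

*(iii) $\mathbb E\beta^4\lesssim1$.*

*Proof.* **Step 1: Integration by parts.** For $\alpha>0$, the product rule gives, on $\{\chi>0\}$,
$$\chi^\alpha\beta=\delta(\chi^\alpha V)-(2/\alpha-1)\,D\chi^\alpha[\varphi]. \tag{14}$$
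For $\alpha=1$, this also shows that the series (6) converges in $L^2(\mathbb P)$. By (10),
$$\mathbb E[\beta F]=\mathbb E_\gamma\big[D(\chi F)[\chi V]-\chi F\,D\chi[\varphi]\big]=\mathbb E_\gamma\big[\chi^2DF[V]\big].$$
This is (i). Since $\mathbb E\beta^4=\mathbb E_\gamma(\chi^{1/2}\beta)^4$, part (iii) follows from (14) with $\alpha=1/2$ and Meyer's inequality.

**Step 2: Cancellation in the trace.** Let $\tilde\varphi=\chi\varphi$ and $U=L\tilde\varphi$. Since $\hat S\in H^r$, the map $L:H\to H\times H$ has norm $\lesssim W$. We have
$$DU=L\circ D\tilde\varphi+N,\qquad Nv:=(0,\ \tilde\varphi\,D\hat S[v]).$$
Both summands are HS, and $\|N\|_{\rm HS}\lesssim W\|\tilde\varphi\|_r$. By (13), $N\circ L=0$. Both cross terms in the trace therefore vanish by cyclicity, and
$$\operatorname{tr}(DU\circ DU)=\operatorname{tr}\big((D\tilde\varphi\circ L)^2\big)+\operatorname{tr}(N^2)\le\|D\tilde\varphi\circ L\|_{\rm HS}^2+\|N\|_{\rm HS}^2.$$
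Moreover, $D\tilde\varphi[Lh]=\chi\,D\varphi[Lh]+D\chi[h]\,\varphi$. Inserting these bounds in (10) and using (14) with $\alpha=1$ proves (ii). ∎

### A.4 Stability

*Proof of Theorem 3.* In Steps 1–3, assume $\sigma\ge r$.

**Step 1: Choice of direction.** Let $\varphi(A)\in H$ be defined by
$$(\varphi,h)_H=\langle G_0e,h\rangle\qquad\text{for all }h\in H.$$
It satisfies the hypotheses of Lemma 6, and
$$\|e\|_{-r}\lesssim\|1/G_0\|_r\,\|G_0e\|_{-r}\le Z\|\varphi\|_H. \tag{15}$$
By (13), $D\Delta[L\varphi]=-\|\varphi\|_H^2$. Lemma 6(i) then gives
$$\mathbb E\|\varphi\|_H^2=-\mathbb E[\beta\Delta]\le\varepsilon\,(\mathbb E\beta^2)^{1/2}. \tag{16}$$

**Step 2: The weight is as small as the error.** For $h,h'\in H$, differentiating the definition of $\varphi$ and using (13) gives
$$(D\varphi[Lh],h')_H=\big\langle e,\ h'\,DG_0[Lh]\big\rangle-\big\langle e,\ h\,R_0^*(G_0h')\big\rangle.$$
By Assumption 2, the first term is at most $Z\|e\|_{-r}\|h'\|_r\|h\|_t$ in absolute value. The second is at most $Z\|e\|_{-r}\|h\|_r\|h'\|_t$. In each bilinear form, one argument thus passes through the HS embedding $H\subset H^t$. Consequently,
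$$\|D\varphi\circ L\|_{\rm HS}\le Z\|e\|_{-r}.$$
By Lemma 6(ii) and (15), we obtain $\mathbb E\beta^2\le\mathbb E[Z\|\varphi\|_H^2]$.

**Step 3: Absorption.** Put $x^2=\mathbb E\|\varphi\|_H^2$. Step 2, (9) and (16) yield $x^2\lesssim\varepsilon\,x^{1-\vartheta}$, so $x\lesssim\varepsilon^{1/(1+\vartheta)}$. Using (15) and (9) once more,
$$\big(\mathbb E\|e\|_{-r}^2\big)^{1/2}\lesssim\varepsilon^{1-\vartheta}. \tag{17}$$

**Step 4: The case $\sigma<r$.** The derivative $D\Delta$ is represented by the pair
$$(D_a\Delta,D_b\Delta)=(G_0S_0-\hat G\hat S,\ \hat G-G_0),$$
which is a $C^p$ map into $H^\sigma\times H^\sigma$. Let $X=\chi D\Delta=D(\chi\Delta)-\Delta\,D\chi$. By (11) and (9),
$$[X]_{-1,-r}\lesssim\varepsilon^{1-\vartheta},\qquad [X]_{p,\sigma}\lesssim1.$$
Apply (12) with $\lambda=2\kappa<1$. The resulting spatial index is $-\sigma$. The chaos index is $p(1-2\kappa)-2\kappa$, which is nonnegative by the choice of $p$. Hence, $(\mathbb E\|D\Delta\|_{-\sigma}^2)^{1/2}\lesssim\varepsilon^{2\kappa-\vartheta}$. Since $G_0e=-D_a\Delta-\hat S\,D_b\Delta$, the algebra property and (9) give
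$$\big(\mathbb E\|e\|_{-\sigma}^2\big)^{1/2}\lesssim\varepsilon^{2\kappa-\vartheta}. \tag{18}$$

**Step 5: Conclusion.** Interpolating (17) or (18) with $\mathbb E\|e\|_\sigma^2\lesssim1$ proves (7). Finally,
$$|g(\hat S)-g(S_0)|=\Big|\int_0^1\langle w_g(S_0+\tau e),e\rangle\,d\tau\Big|\le Z\|e\|_{-\min(r,\sigma)},$$
so (8) follows from (9). ∎

### A.5 One-step estimator

*Proof of Theorem 4.* The direction $\varphi=w_g(\hat S)/\hat G$ is a $C^p$ map into $H^\sigma\subset H$, with value and derivatives $\lesssim W^C$. Thus, Lemma 6 applies.

**Step 1: First-order cancellation.** By Lemma 6(i) and (13),
$$\mathbb E[\beta(Y-\hat m)]=-\mathbb E[\beta\Delta]=\mathbb E\langle G_0\varphi,e\rangle.$$
Since $w_g(\hat S)=\hat G\varphi$, it follows that
$$\mathbb E\hat\theta-\theta=\mathbb E\big[g(\hat S)-g(S_0)-\langle w_g(\hat S),e\rangle\big]+\mathbb E\langle\hat G-G_0,\ \varphi e\rangle. \tag{19}$$
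By (2), the first term is at most $\mathbb E[Z\|e\|_0^2]$ in absolute value. This is $\lesssim\varepsilon^{2\kappa-\vartheta}$ by (9) and by (7) with $s=0$.

**Step 2: The product term.** Put $\Gamma=\hat G-G_0=D_b\Delta$ and $X=\varphi e$. In this step, we take chaos expansions in $b$ alone at fixed $a$. We then average the squared norms $[\cdot]^2_{\alpha,s}$ over the actual law of $a$. Inequality (12) remains valid. By (11), (17) and (9),
$$[\Gamma]_{-1,-r}\lesssim\varepsilon,\qquad [X]_{0,-r}\lesssim\varepsilon^{1-\vartheta},\qquad [\Gamma]_{p,\sigma}+[X]_{p,\sigma}\lesssim1.$$
Apply (12) with $\lambda=\kappa$, for which $-\kappa r+(1-\kappa)\sigma=0$. We get
$$[\Gamma]_{p(1-\kappa)-\kappa,\,0}\lesssim\varepsilon^{\kappa},\qquad [X]_{p(1-\kappa),\,0}\lesssim\varepsilon^{\kappa-\vartheta}.$$
The two chaos indices sum to $(2pr-\sigma)/(\sigma+r)\ge0$. Orthogonality of the chaos components and Cauchy–Schwarz therefore give $|\mathbb E\langle\Gamma,X\rangle|\lesssim\varepsilon^{2\kappa-\vartheta}$. This proves the bias bound.

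**Step 3: Variance and normality.** Lemma 6(iii), the noise assumption and Hölder's inequality give $\mathbb E|\Psi_1|^3\lesssim1$. This bounds the variance. It also verifies Lyapunov's condition and gives $\hat s^2/\operatorname{Var}(\Psi_1)\to1$ in probability. If $\alpha>1/(4\kappa)$, the bias is $o(n^{-1/2})$ for small $\vartheta$. Slutsky's theorem completes the proof. ∎

### A.6 Minimax rate

*Proof of Theorem 5(a).* The sensor responses of regular systems at fixed $c$ form a subset of the separable space $L^2(\chi^2\gamma)$. Choose a countable dense subfamily. For each $c$, select its first member whose distance to $\tilde m(\cdot,c)$ is within $\varepsilon$ of the infimum.

This defines a regular system that is measurable in $c$. It satisfies $\|\hat m-m_0\|_{L^2(\mathbb P)}\le3\varepsilon$ throughout $\mathcal P(\tilde m,\varepsilon)$. If $\sigma\ge r$, apply Theorem 4. If $\sigma<r$, use the sample mean of $g(\hat S(A_i))$ and apply (8). ∎

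*Proof of Theorem 5(b).* By linearity, $S_*(a,b)=R_ab$ and $m_*(a,b)=\langle G_a,b\rangle$.

**Step 1: Perturbed systems.** Fix $0\ne\zeta\in C_c^\infty(B)$. For large $k$, let
$$h=k^{-\sigma}\zeta(x)\cos(kx_1),$$
so that $\|h\|_s\lesssim k^{s-\sigma}$ for every fixed real $s$. Define $\mathcal T_\pm(u)=\mathcal T_*(u\mp h)$ and keep the readout $M_*$. Solving (1) gives
$$S_\pm=S_*\pm e_k,\qquad e_k=h-R_a(ah),\qquad m_\pm=m_*\mp\Delta_k,\qquad\Delta_k=\langle G_a,ah\rangle.$$
The operators $R_a$ and $G_a$ are unchanged, and $\|h\|_\sigma\lesssim1$. Both systems are therefore regular, uniformly in $k$, once $C_0$ is large enough.

**Step 2: The reading changes by at most $k^{-\sigma-r}$.** We have $|\Delta_k|\le Z\|ah\|_{-r}$. The mean $\bar a\in H^r$ of $a$ under $\gamma$ contributes $\|\bar ah\|_{-r}\lesssim k^{-\sigma-r}$.

Up to constants, $\mathbb E_\gamma\|(a-\bar a)h\|_{-r}^2$ is the squared HS norm of the form $(f,f')\mapsto\int ff'h$ on $H^r\times H^r$. Extend functions to a torus containing $\Omega$, and let $h_\nu$ be the Fourier coefficients of $h$. Since $2r>d$, this squared norm is at most a constant times
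$$\sum_{\nu,\nu'}\frac{|h_{\nu+\nu'}|^2}{(1+|\nu|)^{2r}(1+|\nu'|)^{2r}}\lesssim\sum_\nu\frac{|h_\nu|^2}{(1+|\nu|)^{2r}}\lesssim k^{-2(\sigma+r)}.$$
Moments of Gaussian norms are equivalent, and $\chi$ is bounded. Cauchy–Schwarz thus gives
$$\|\Delta_k\|_{L^2(\mathbb P)}\le C_1k^{-\sigma-r}. \tag{20}$$

**Step 3: The field changes by $k^{-\sigma}$.** Assumption 2 and duality give
$$\|R_a(ah)\|_\sigma\le Zk^{t-\sigma},\qquad \|R_a(ah)\|_{-t}\le Zk^{-t-\sigma}.$$
By interpolation and Sobolev embedding,
$$\|e_k-h\|_0\le Z\,k^{-\sigma-t(\sigma-t)/(\sigma+t)},\qquad \|e_k\|_\infty\le Zk^{t-\sigma}. \tag{21}$$
Testing $e_k$ against $\zeta\cos(kx_1)$, whose $H^{-s}$ norm is $\lesssim k^{-s}$, gives $(\mathbb E\|e_k\|_s^2)^{1/2}\gtrsim k^{s-\sigma}$. Together with (20), this shows that the exponent in (7) cannot be increased.

Let $\theta_*,\theta_\pm$ be the targets of the three systems. Taylor's formula, (21) and the Riemann–Lebesgue lemma yield
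$$\frac{\theta_++\theta_-}{2}-\theta_*=\frac{k^{-2\sigma}}4\Big(\int\zeta(x)^2\,\mathbb E\,\psi''(S_*(A)(x))\,dx+o(1)\Big). \tag{22}$$
The expectation in the integrand is continuous and nonzero on $B$. Hence, the integral is nonzero.

**Step 4: Indistinguishable models.** Let $k=(C_1/\varepsilon)^{1/(\sigma+r)}$ and $\tilde m=m_*$. Since $\mathfrak R$ is monotone in $\varepsilon$, we may assume that $k$ is large. Let $c$ be uniform on $\{1,\dots,J\}$. We compare two hypotheses.

- Under the null, the system is $S_*$. The noise is $\eta_0+\omega\Delta_k(A)$, where $\eta_0$ is standard normal and $\omega$ is an independent random sign.
- Under the alternative, we draw independent random signs $\omega_1,\dots,\omega_J$ once. The system is $S_{\omega_c}$, and the noise is $\eta_0$.

By (20), all these models lie in $\mathcal P(m_*,\varepsilon)$ for large $C_0$. Given that $c_1,\dots,c_n$ are distinct, the data have exactly the same law under the null and under the mixed alternative. The total variation distance is therefore at most $n^2/J$.

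As $J\to\infty$, the target under the alternative converges in probability to $(\theta_++\theta_-)/2$. By (22) and Le Cam's two-prior argument,
$$\mathfrak R(n,\varepsilon)\gtrsim k^{-2\sigma}\asymp\varepsilon^{2\kappa}.$$

**Step 5: The parametric term.** Fix a large $k$. By (22), two of the three systems have different targets. Let $c\in\{0,1\}$ select between them, use standard normal noise, and let $\tilde m$ be the exact sensor response. Compare $\mathbb P(c=1)=1/2$ with $\mathbb P(c=1)=1/2+n^{-1/2}/4$. The $n$-sample Kullback–Leibler divergence is bounded, while the targets differ by a constant multiple of $n^{-1/2}$. Thus, $\mathfrak R(n,\varepsilon)\gtrsim n^{-1/2}$. ∎
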